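# Optimal Online Classification with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification with a Predictor that forecasts future examples. Raman and Tewari (2024) bound the learner's mistakes by a product of the Predictor's errors and an offline mistake bound, and show that the product is needed for thresholds. We give a deterministic learner that is optimal, up to universal constants, for every hypothesis class, label space and horizon. It competes with the best choice in hindsight of which forecasts to follow, and the errors of those forecasts enter its bound additively. The bound implies the earlier one up to a constant factor, and it can be logarithmic in the horizon where the earlier one is linear. We also determine how far predictions can lower the mistake bound below the Littlestone dimension, and we find the minimax agnostic regret of every class.

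## 1 Introduction

Online classification is a game of $T$ rounds between a learner and Nature. On round $t$ the learner sees an example $x_t\in\mathcal X$, guesses its label, and is then told the label $y_t\in\mathcal Y$. In the realizable setting the labels come from an unknown member of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and we count mistakes. In the agnostic setting the labels are arbitrary, and we measure regret against the best member of $\mathcal H$.

The Littlestone dimension $\mathrm L(\mathcal H)$ governs both settings (Littlestone, 1988; Ben-David et al., 2009; Daniely et al., 2015). It is infinite even for thresholds, which has prompted the study of models in which the learner knows something about the future. Raman and Tewari (2024) let the learner consult a Predictor $\mathcal P$ of the remaining examples. Suppose that $\mathcal P$ changes its forecast only after an error and errs $M$ times in expectation. Their main theorem bounds the expected number of mistakes by

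$$
O\Big(\mathrm L(\mathcal H)\ \wedge\ (M+1)\,\mathrm M_{\mathcal B}(T,\mathcal H)\ \wedge\ \Big((M+1)\,\overline{\mathrm M}_{\mathcal B}\big(\tfrac{T}{M+1}+1,\mathcal H\big)+\log T\Big)\Big). \tag{1}
$$

Here $\mathrm M_{\mathcal B}$ is the mistake bound of an offline learner $\mathcal B$, which sees all examples in advance, and $\overline{\mathrm M}_{\mathcal B}$ is a concave majorant of it. To our knowledge, (1) is the best bound known for this model.

The bound (1) pays for relearning the class after every error of the Predictor. This can be wasteful in two ways. An error may leave the rest of the forecast intact, and what was learned before an error may still be useful after it. We remove both losses.

1. **An optimal realizable learner.** If the Predictor revises its forecast $k$ times, our learner makes
$$O\Big(\mathrm L(\mathcal H)\wedge\min_{r\le k}\big(\mathrm F_r(T,\mathcal H)+m_r+r\log(ek/r)\big)\Big)$$
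mistakes. Here $m_r$ counts the examples that are missed when only the best $r$ revisions are followed, and $\mathrm F_r$ is a combinatorial dimension. The choice $r=k$ already gives (1) without the term $\log T$. We prove a matching lower bound for every class.

2. **The largest possible benefit of predictions.** Among binary classes of Littlestone dimension at least $\ell$, the smallest minimax mistake bound under $k$ prediction errors is $\Theta\big(\ell\wedge\sqrt{(k+1)\ell}\wedge(k+1)\log\frac{2T}{k+1}\big)$. The case $k=0$, $T\to\infty$ is the theorem of Chase et al. (2025).

3. **Optimal agnostic regret.** Under $k$ prediction errors, the minimax regret of every class is $\Theta\big(T\wedge\sqrt{T\,\mathrm D_k(\mathcal H)}\big)$. For binary classes, $\mathrm D_k$ grows from the VC dimension to the Littlestone dimension as $k$ increases.

The main text treats the realizable setting. Appendix A discusses related work and the origins of our techniques, and Appendix E treats the agnostic setting.

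## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Y$ are arbitrary, and $|\mathcal H|\ge2$. We write $a\wedge b=\min\{a,b\}$ and $\log=\log_2$, use $\circ$ for concatenation, and set $r\log(ek/r)=0$ when $r=0$. All hidden constants are universal.

A *Littlestone tree* is a complete binary tree with an example at each internal node and distinct labels on the two edges leaving that node. It is *shattered* if every root-to-leaf path agrees with some $h\in\mathcal H$. The supremum of the depths of shattered trees is $\mathrm L=\mathrm L(\mathcal H)\ge1$. The Standard Optimal Algorithm (SOA) makes at most $\mathrm L$ mistakes on realizable streams (Littlestone, 1988; Daniely et al., 2015).

### 2.1 Online Classification with Predictions

We use the protocol of Raman and Tewari (2024). Nature fixes a stream $(x_t,y_t)_{t\le T}$. On round $t$, before predicting, the learner receives $x_t$ and a *forecast* $\hat x^t\in\mathcal X^T$ with $\hat x^t_{1:t}=x_{1:t}$. The Predictor is a black box. It may be randomized, independently of the learner.

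The Predictor *errs* on round $t\ge2$ if $\hat x^{t-1}_t\ne x_t$, and $\mathrm M_{\mathcal P}(x_{1:T})$ is its expected number of errors. It is *lazy* if it changes its forecast only when it errs. The bound (1) assumes laziness, but our main theorem does not.

### 2.2 Revisions and Misses

A round $t\ge2$ is a *revision* if $\hat x^t\ne\hat x^{t-1}$. We write $k$ for the number of revisions. For a lazy Predictor, revisions and errors coincide, so $\mathbb E[k]=\mathrm M_{\mathcal P}(x_{1:T})$.

A *schedule* is a set $J\subseteq\{2,\dots,T\}$. On round $t$ it follows the forecast $z^{J,t}=\hat x^s$, where $s$ is the largest element of $J\cup\{1\}$ with $s\le t$. It *misses* round $t$ if $z^{J,t}_t\ne x_t$. Let $m(J)$ be the number of misses, and put

$$m_r=\min_{|J|\le r}m(J).$$

Thus $m_0$ is the Hamming error of the first forecast, and $m_k=0$.

The minimum is attained by a set of revisions. To see this, move each element of $J$ back to the last revision at or before it, and delete it if there is none. On any round, the followed forecast then either stays the same or becomes the current forecast, which does not miss.

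### 2.3 Offline Learnability

An *offline*, or transductive, learner $\mathcal B$ receives $x_{1:n}$ before the first round. Its worst-case expected number of mistakes on realizable streams of length $n$ is $\mathrm M_{\mathcal B}(n,\mathcal H)$. We need a version of this game in which the announced sequence may change.

A *play* of length $n$ is a sequence $(z^t,y_t)_{t\le n}$ with $z^t\in\mathcal X^n$. On round $t$, a learner sees $z^t$ and predicts the label $y_t$ of the example $z^t_t$. The play is *$r$-admissible* if $z^t\neq z^{t-1}$ for at most $r$ values of $t$, and some $h\in\mathcal H$ satisfies $h(z^t_t)=y_t$ for all $t$. The *restriction* of a play to $U\subseteq[n]$ keeps only the rounds and coordinates in $U$. Restriction does not increase the number of changes.

**Definition 1 (Forecast dimension).** A *forecast tree* of depth $n$ has internal nodes on levels $1,\dots,n$ and all its leaves on level $n+1$. Each internal node carries an element of $\mathcal X^n$ and has one or two children. A node with two children is a *fork*. Edges carry labels, and the two labels at a fork are distinct. The *rank* of the tree is the least number of forks on a root-to-leaf path. Let $\mathrm F_r(n,\mathcal H)$ be the largest rank of a forecast tree of depth $n$ whose paths are all $r$-admissible plays.

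**Definition 2 (Batch dimension).** A Littlestone tree is *$b$-batched* if its levels split into at most $b$ intervals with the following property. Two nodes on the same level carry the same example whenever they have the same ancestor on the first level of their interval. A node counts as its own ancestor. Let $\mathrm D_r(\mathcal H)$ be the supremum of the depths of shattered $(r+1)$-batched trees.

We often omit $\mathcal H$ from the notation. For binary classes, $\mathrm D_0$ is the VC dimension. In general it is the level-constrained Littlestone dimension of Hanneke et al. (2024). The definition gives

$$(r+1)\wedge\mathrm L\ \le\ \mathrm D_r\ \le\ (r+1)\mathrm D_0\wedge \mathrm L. \tag{2}$$

The following lemma is proved in Appendix B by the usual SOA argument.

**Lemma 1.**

- (a) $\mathrm F_r(n)$ is nondecreasing in $r$ and $n$, and is at most $\mathrm L$.
- (b) Some deterministic learner $\mathcal K_{r,n}$ makes at most $\mathrm F_r(n)$ mistakes on every $r$-admissible play of length $n$.
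- (c) Every learner makes at least $\mathrm F_r(n)/2$ expected mistakes on some such play, and at least $\mathrm F_r(n)$ if it is deterministic.

## 3 Optimal Rates in the Realizable Setting

Our main result holds for each realization of the forecasts. The learner is not told $k$ or any $m_r$.

**Theorem 2 (Realizable upper bound).** *For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $T$, there is a deterministic learner that, for every Predictor and every realizable stream, makes at most*

$$
\frac52\big(\mathrm L(\mathcal H)+1\big)\ \wedge\ 5\min_{0\le r\le k}\Big(\underbrace{\mathrm F_r(T,\mathcal H)}_{(i)}+\underbrace{m_r}_{(ii)}+\underbrace{r\log\frac{ek}{r}}_{(iii)}+1\Big)
$$

*mistakes.*

Term (i) is the cost of learning under $r$ revisions, term (ii) charges a constant for each miss, and term (iii) is the cost of finding the useful revisions. Section 3.3 shows that all three are necessary for every class. The next theorem makes term (i) explicit.

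**Theorem 3 (Size of the forecast dimension).** *Let $0\le r<T$ and $d=\mathrm D_r\wedge T$. For every offline learner $\mathcal B$,*

$$\mathrm F_r(T)\le 2(r+1)\,\mathrm M_{\mathcal B}(T)\ \wedge\ (4r+2)\,\mathrm M_{\mathcal B}\big(\lceil \tfrac T{r+1}\rceil\big), \tag{3}$$

$$(r+1)\wedge \mathrm L\ \le\ d\ \le\ \mathrm F_r(T)\ \le\ 2d\log(eT/d). \tag{4}$$

The two extreme choices of $r$ give the following corollaries, proved in Appendix B.

**Corollary 4 (Lazy Predictors).** *If $\mathcal P$ is lazy, the learner of Theorem 2 makes at most $26\,\mathrm F_q(T)$ expected mistakes, where $q=\lceil \mathrm M_{\mathcal P}(x_{1:T})\rceil$. In particular, it satisfies (1) without the term $\log T$, for all $\mathcal B$ at once.*

**Corollary 5 (A sum in place of the product).** *If the first forecast is wrong in $m$ positions, the learner makes at most $10\,\mathrm M_{\mathcal B}(T)+5m+5$ mistakes, for every offline learner $\mathcal B$ and whatever the later forecasts are.*

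In each of the following examples, the bound (1) is $\Omega(T)$ for every $\mathcal B$. This is because $\mathrm L=\infty$ and $\mathrm M_{\mathcal B}(n)\ge(n\wedge\mathrm D_0)/2$. We take $T$ to be a square.

- **A Predictor that loses track.** Let $\mathcal H$ be the thresholds on $[0,1]$. Suppose the first forecast is wrong only about $x_2$, and the lazy Predictor then errs on every round. Corollary 5 gives $O(\log T)$ mistakes.
- **A fixed forecast.** Let $\mathcal H$ be the halfspaces in dimension $\sqrt T$, and let the Predictor keep one forecast of the future that has $\sqrt T$ wrong entries. Corollary 5 gives $O(\sqrt T\log T)$ mistakes.
- **An arbitrary lazy Predictor with $\sqrt T-1$ errors.** Let $\mathcal H$ consist of the functions that are thresholds on $[0,1]$ and arbitrary on $\sqrt T$ further points. Memorizing those points, and restarting Halving on the thresholds as in the proof of (3), shows that $\mathrm F_{\sqrt T-1}(T)=O(\sqrt T\log T)$. Corollary 4 gives the same order of mistakes.

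### 3.1 Proof of Theorem 2

We would like to follow a good schedule and run $\mathcal K_{r,T}$ on its forecasts. The obstacle is that on a missed round, $\mathcal K_{r,T}$ needs the label of an example that never arrives. That label cannot be guessed when $\mathcal Y$ is infinite. Guessing the $m$ missed rounds in advance would cost about $m\log(T/m)$.

Instead, we guess a random half of the rounds. The guess avoids every miss with probability $2^{-m}$, and a leave-one-out argument handles the other half.

**Algorithm 1: Expert$(Q,S)$, for $Q\subseteq[T-1]$ and $S\subseteq[T]$.** Let $J$ be the schedule that contains the $j$-th revision for each $j\in Q$, if that revision occurs. On round $t$:

1. Set $U=S\cup\{t\}$.
2. Run a fresh copy of $\mathcal K_{|Q|,|U|}$ on the restriction of $(z^{J,u},y_u)_{u\le T}$ to $U$, stopping at round $t$.
3. Output its prediction for round $t$.

This uses only the forecasts up to round $t$ and the labels before round $t$.

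**Lemma 6 (Expert guarantee).** *Fix a realizable stream, the forecasts, and $Q$. Let $G$ be the set of rounds that $J$ does not miss. If $S$ is a uniformly random subset of $G$, then Expert$(Q,S)$ makes at most $2\mathrm F_{|Q|}(T)+m(J)$ mistakes in expectation.*

*Proof.* Let $\xi_t(S)$ indicate a mistake on round $t$. For every $t\in S$ we have $U=S$, so the predictions on these rounds come from a single run of $\mathcal K_{|Q|,|S|}$. Since $S\subseteq G$, that run is on a $|Q|$-admissible play. Lemma 1 gives $\sum_{t\in S}\xi_t(S)\le\mathrm F_{|Q|}(T)$.

For $t\in G$, the variable $\xi_t(S)$ depends only on $S\cup\{t\}$. It is therefore independent of the event $t\in S$, and

$$\mathbb E\sum_{t\in G}\xi_t(S)=2\,\mathbb E\sum_{t\in S}\xi_t(S)\le2\mathrm F_{|Q|}(T).$$

There are $m(J)$ other rounds. ∎

For $Q=\{j_1<\dots<j_q\}$, put $j_0=0$ and $g_i=j_i-j_{i-1}$, and define

$$\pi(Q)=2^{-(q+1)}\prod_{i=1}^q\frac1{g_i(g_i+1)}.$$

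These weights sum to at most one. Suppose $Q\subseteq[k]$ and $q\le r\le k$. Using $g(g+1)\le2g^2$, the concavity of the logarithm, and the monotonicity of $x\log(ek/x)$ on $[0,k]$, we get

$$\log\frac1{\pi(Q)}\le1+2q\log\frac{2k}q\le1+2r\log\frac{ek}r. \tag{5}$$

**Algorithm 2: Online learner.**

1. Give the SOA weight $\frac12$, and give each Expert$(Q,S)$ weight $\frac12\pi(Q)2^{-T}$.
2. On each round, predict a label of largest total weight.
3. After seeing $y_t$, halve the weight of every expert that was wrong.

*Proof of Theorem 2.* Suppose Algorithm 2 makes $N$ mistakes, and let $W$ be the final total weight. When the algorithm errs, the true label has at most half of the weight. Hence $W\le(3/4)^N$, and so $N\le\frac52\log(1/W)$. The SOA alone gives $W\ge2^{-1-\mathrm L}$, which is the first bound.

Now fix $r\le k$. Choose $Q\subseteq[k]$ with $|Q|\le r$ whose schedule has $m_r$ misses. The set $G$ has $2^{T-m_r}$ subsets. Summing the final weights of the corresponding experts, and applying Jensen's inequality and Lemma 6, gives

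$$W\ge\tfrac12\,\pi(Q)\,2^{-m_r}\,2^{-(2\mathrm F_r(T)+m_r)}.$$

By (5), $\log(1/W)\le2\big(\mathrm F_r(T)+m_r+r\log(ek/r)+1\big)$. This is the second bound. ∎

### 3.2 Proof of Theorem 3

*Proof of (3).* We use the restart scheme of Raman and Tewari (2024). Fix $n$. On rounds $1,n+1,2n+1,\dots$, and whenever the forecast changes, start a new copy of $\mathcal B$ on the $n$ entries of the forecast that begin at the current round. Pad arbitrarily if fewer than $n$ entries remain.

On an $r$-admissible play there are at most $\lceil T/n\rceil+r$ copies, and each sees a prefix of a realizable offline stream. Lemma 1(c) gives $\mathrm F_r(T)\le2(\lceil T/n\rceil+r)\mathrm M_{\mathcal B}(n)$. Take $n=T$ and $n=\lceil T/(r+1)\rceil$. ∎

*Proof of (4).* The first inequality follows from (2).

For the second, take a shattered $(r+1)$-batched tree of depth $d$. Give each node the forecast that lists the examples of its current batch in their positions, with a fixed point $x_\circ$ elsewhere. Extend each path to depth $T$, keeping its last forecast and using the labels of a consistent hypothesis. The resulting tree has rank $d$, and its paths are $r$-admissible.

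For the third, note that if $\mathrm L\le r$, then $\mathrm F_r(T)\le\mathrm L=d$. We may therefore assume $r<d$. A tree witnessing $\mathrm F_r(T)$ has at least $2^{\mathrm F_r(T)}$ leaves. Group the leaves by the set $J$ of levels at which the forecast changes along their path. There are at most $\binom T{\le r}\le\binom T{\le d}$ groups. We show that each group has at most $\binom T{\le d}$ leaves. Since $\binom T{\le d}\le(eT/d)^d$, this finishes the proof.

Consider the subtree spanned by one group. Assign to each node $u$ a family $\mathcal S(u)$ of sets of levels. A leaf gets $\{\emptyset\}$, and a node with one child gets the family of that child. A fork on level $t$ with children $v,w$ gets

$$\mathcal S(v)\cup\mathcal S(w)\cup\big\{A\cup\{t\}:A\in\mathcal S(v)\cap\mathcal S(w)\big\}.$$

This family has size $|\mathcal S(v)|+|\mathcal S(w)|$, so $|\mathcal S(u)|$ is the number of leaves below $u$.

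By induction, each $A\in\mathcal S(u)$ is the set of levels of a complete binary tree of forks below $u$, in which the two subtrees of a fork lie below its two different children. Label a fork on level $t$ with the $t$-th entry of its forecast. This gives a shattered Littlestone tree of depth $|A|$.

The set $J$ cuts the levels into at most $r+1$ intervals, and within each interval the forecast is constant along every path. The Littlestone tree is therefore $(r+1)$-batched, so $|A|\le d$. Hence the family at the root has at most $\binom T{\le d}$ members. ∎

### 3.3 Lower bounds

The lower bound of Raman and Tewari (2024) concerns thresholds and the classes that embed them. The following one matches Theorem 2 for every class. Since the learner treats the Predictor as a black box, the Predictor is chosen after the learner.

**Theorem 7.** *Fix $\mathcal H$ and integers $0\le r,m\le k<T$. For every randomized learner, there are a deterministic Predictor and a realizable stream, with at most $k$ revisions and with $m_r\le m$, on which the expected number of mistakes is*

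$$\Omega\Big(\mathrm L(\mathcal H)\wedge\Big(\mathrm F_r(T,\mathcal H)+m+r\log\frac{ek}r\Big)\Big).$$

*Moreover, a lazy Predictor with at most $k$ errors can force $\mathrm F_k(T,\mathcal H)/2$ expected mistakes.*

The proof is in Appendix C. With Corollary 4, it shows that the minimax mistake bound for lazy Predictors with at most $k$ errors is $\Theta(\mathrm F_k(T,\mathcal H))$. The next theorem determines how small this quantity can be.

**Theorem 8.** *For all integers $\ell\ge1$ and $0\le k<T$,*

$$\min_{\mathcal H\text{ binary},\ \mathrm L(\mathcal H)\ge\ell}\mathrm F_k(T,\mathcal H)=\Theta\Big(\ell\ \wedge\ \sqrt{(k+1)\ell}\ \wedge\ (k+1)\log\frac{2T}{k+1}\Big).$$

The proof is in Appendix D.

**Remark.** For a fixed binary class and a worst-case lazy Predictor, (1) already has the right order up to factors that depend on the class. Theorem 2 improves the dependence on the class and the measure of prediction error.

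## 4 Discussion

We have determined, up to universal constants, the mistake bound of online classification with predictions for every class. Two questions remain. First, our learner uses exponentially many experts, whereas the learner behind (1) makes polynomially many calls to $\mathcal B$. We do not know whether Corollary 5 can be attained with polynomially many calls. Second, a miss is any failure of exact equality. It would be useful to have a similarly tight theory for forecasts that are only close to the true examples.

## A More Related Works

**Learning with predictions.** The model and the restart scheme are due to Raman and Tewari (2024). Raman et al. (2025) extend them to regression, with bounds of the same product form. For binary labels and one fixed forecast with $m$ errors, Halving on the forecast already gives $O(\mathrm D_0\log T)+m$ mistakes. Theorem 2 obtains an additive bound with the offline optimum itself, for any label space, and with the forecasts chosen in hindsight. Its proof uses weighted majority (Littlestone and Warmuth, 1994), a prior on switching times as in expert tracking (Herbster and Warmuth, 1998), and a leave-one-out argument in the spirit of Haussler et al. (1994).

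**Transductive online learning.** Ben-David et al. (1997) introduced this setting, and Hanneke et al. (2023, 2024) classified its rates. Our $\mathrm F_0$ is the finite-horizon form of their rank, or level-constrained branching dimension. Counting shattered sets goes back to Pajor's proof of the Sauer–Shelah lemma, and it was used for prediction by Alon et al. (2021b) and Hanneke et al. (2024). The lower bound in Theorem 8 adapts the adversary of Chase et al. (2025), which forks only at balanced points and serves all branches with one sequence. Our upper bound uses their class as a building block.

**Between the VC and Littlestone dimensions.** Trees that shatter several points at a time appear in Bousquet et al. (2021). Aberlé et al. (2026) study examples whose distribution changes a bounded number of times. They introduce an epoch dimension that moves from the VC dimension to the Littlestone dimension, and they observe that $n$ epochs can cost much less than $n$ times one epoch. The batch dimension is a parameter of the same kind, and we do not claim the idea of such an interpolation.

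**Chaining.** Alon et al. (2021a) proved the optimal regret $O(\sqrt{\mathrm LT})$ for binary classes. Ashkezari and Ben-David (2026) extended it to all label spaces using one-sided covers at several scales. Appendix E follows that plan. It needs different covers, because $\mathrm L$ may be infinite. Chaining inside the algorithm appears in Cesa-Bianchi et al. (2017) and Livni and Singla (2026).

## B Proof of Lemma 1 and Corollaries 4 and 5

*Proof of Lemma 1.* (a) Monotonicity in $r$ is immediate. To increase $n$, append a fixed point to every forecast. Then extend each path by one node that keeps the last forecast and uses the label of a consistent hypothesis. Finally, the first $\rho$ forks on the paths of a tree of rank $\rho$ form a shattered Littlestone tree of depth $\rho$.

(b) For a prefix $p$ of an $r$-admissible play, let $\rho(p)$ be the largest rank of a tree on the remaining levels whose paths all complete $p$ to an $r$-admissible play. Initially $\rho=\mathrm F_r(n)$.

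Given the next forecast $z$, every label $y$ for which $p\circ(z,y)$ is again such a prefix satisfies $\rho(p\circ(z,y))\le\rho(p)$. Equality holds for at most one $y$, since two such labels could be joined at a fork to give rank $\rho(p)+1$. The learner predicts this label if it exists. In all other cases, including inadmissible histories, it predicts a fixed label. Each mistake on an admissible play lowers the nonnegative integer $\rho$.

(c) Walk down a tree of maximal rank, tossing a fair coin at each fork. At each fork the learner errs with probability at least $1/2$, so some path gives the claimed expectation. Against a deterministic learner, choose at each fork a label that it does not predict. ∎

*Proof of Corollary 4.* If $k+1\le\mathrm L$, then $\mathrm F_k(T)\ge k+1$ by (4), and Theorem 2 with $r=k$ gives at most $13\,\mathrm F_k(T)$ mistakes. Otherwise $\mathrm F_k(T)=\mathrm L$, and the first bound of Theorem 2 gives at most $5\,\mathrm F_k(T)$.

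To handle a random $k$, consider a $k$-admissible play. Run $\mathcal K_{q,T}$, and restart it on the remaining rounds at every $(q+1)$-th change of forecast. Each copy sees a prefix of a $q$-admissible play. By Lemma 1(c),

$$\mathrm F_k(T)\le\Big(1+\frac k{q+1}\Big)\mathrm F_q(T).$$

Since $\mathbb E[k]\le q$, the expected number of mistakes is at most $26\,\mathrm F_q(T)$. The comparison with (1) follows from Lemma 1(a), from (3), and from the fact that a nonnegative concave function on $[0,\infty)$ is nondecreasing. ∎

*Proof of Corollary 5.* Take $r=0$ in Theorem 2 and in (3). ∎

## C Proof of Theorem 7

We force each of the three terms separately, capped at $\mathrm L$. The largest of the three bounds gives the theorem. In the randomized constructions, some outcome attains the expectation, and its forecasts can be hard-coded into a deterministic Predictor.

**Step 1: the forecast dimension.** Given an $r$-admissible play, set $x_t=z^t_t$. On round 1, and on each round where it errs, let the Predictor output $x_{1:t}\circ z^t_{t+1:T}$. On other rounds it keeps its forecast, so it is lazy.

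If it updates on round $s$ and next on round $t$, then $z^s_t\ne z^t_t$, so the play changes during $(s,t]$. There are thus at most $r$ revisions, and $m_r=0$. The conversion is online, so any learner with predictions yields a learner for plays. Lemma 1(c) gives $\mathrm F_r(T)/2$ expected mistakes. Taking $r=k$ proves the last sentence of the theorem.

**Step 2: the misses.** Walk down a uniformly random path in a shattered tree of depth $(m+1)\wedge\mathrm L$, and then repeat its root example $x_\circ$ with the label already given. Use the forecasts $x_{1:t}\circ(x_\circ,\dots,x_\circ)$. There are at most $m\le k$ revisions, and $m_r\le m_0\le m$. The learner makes at least $((m+1)\wedge\mathrm L)/2$ expected mistakes.

**Step 3: the choice of revisions.** We may assume $r\ge1$. If $k<4r$ or $\mathrm L=1$, then Step 1 and (4) already give $\Omega(\mathrm L\wedge r\log(ek/r))$. Otherwise put

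$$s=\lfloor\log(k/r)\rfloor-1\ge1,\qquad n=rs\wedge(\mathrm L-1).$$

Take a shattered tree of depth $n+1$. On round 1, show its root example $x_\circ$ with the label of the left edge. Every filler copy of $x_\circ$ below receives this label. Descend the remaining $n$ levels uniformly at random, in at most $r$ phases of at most $s$ levels each. Unless stated otherwise, the forecast is $x_{1:t}\circ(x_\circ,\dots,x_\circ)$.

A phase of $s'$ levels has two parts.

1. Show $x_\circ$ for $2^{s'}$ rounds. On the $i$-th of these rounds, the forecast lists the examples of the $i$-th possible descent in the positions of part 2, and $x_\circ$ in all other future positions.
2. Descend $s'$ levels using fresh fair coins.

After the last phase, repeat $x_\circ$. The phases occupy at most $r2^{s+1}\le k$ rounds, so they fit in the horizon and there are at most $k$ revisions.

The schedule that adopts the forecast naming the true descent in each phase has no misses, so $m_r=0$. No forecast depends on a future coin. The learner therefore makes at least $n/2=\Omega(\mathrm L\wedge r\log(ek/r))$ expected mistakes. ∎

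## D Proof of Theorem 8

Write $b=k+1$.

**Step 1: balanced points.** Fix a shattered tree of depth $\ell$ and one consistent hypothesis for each leaf. Call this set of hypotheses $\mathcal H_0$. For $V\subseteq\mathcal H_0$ and a node $u$ of height $\mathrm{ht}(u)$, let $V_u$ consist of the members of $V$ whose leaves lie below $u$. Define

$$\phi(V)=\max_u|V_u|\,(2/3)^{\mathrm{ht}(u)},\qquad\text{so that}\qquad\phi(\mathcal H_0)=(4/3)^\ell.$$

If $\phi(V)>1$, then a maximizer $u$ is an internal node. Call $C=V_u$ the *core* of $V$, and call the example at $u$ its *pivot*. By maximality, each child of $u$ holds at most $2|C|/3$ members of $C$. So each label of the pivot is taken by at least $|C|/3$ members. Also, every $V'\subseteq C$ satisfies $\phi(V')\ge\phi(V)|V'|/|C|$.

**Step 2: one phase.** Let $s\ge1$ be an integer with $7bs^2\le\ell$ and $b2^s\le T$, and put $\varepsilon=2^{-s}/3$. Starting from a set $V$, we grow a tree in which every path has $s$ forks and all nodes on a level share one example. Step 3 checks that $\phi>1$ whenever a core is needed.

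A branch is *active* while it has fewer than $s$ forks. An active branch has a core $C$ and a pivot, computed at its last fork or at the start. It also keeps the set $C'\subseteq C$ of members that agree with its labels since then.

To add a level, pick an active branch and use its pivot $x$ as the next example on all active branches. Each active branch then acts as follows.

- If each label of $x$ is taken by at least $\varepsilon|C|$ members of $C'$, the branch forks. Each child computes a new core and pivot from its part of $C'$.
- Otherwise the branch takes the majority label in $C'$, and loses fewer than $\varepsilon|C|$ members.

We claim that the picked branch always forks. Suppose this held on all earlier levels. The tree has at most $2^s-1$ forks, so there are at most $2^s-1$ earlier levels. Each label of the pivot is therefore still taken by at least

$$\big(\tfrac13-(2^s-1)\varepsilon\big)|C|=\varepsilon|C|$$

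members of $C'$, which proves the claim. It follows that the phase has fewer than $2^s$ levels.

**Step 3: the lower bound.** Start from $\mathcal H_0$. Whenever a branch completes a phase, begin a new phase below it from its surviving hypotheses, until it has completed $b$ phases. Each fork multiplies $\phi$ by at least $\varepsilon$. Throughout the construction, therefore,

$$\log\phi\ \ge\ \ell\log(4/3)-bs(s+\log3)\ >\ 0.$$

Give all nodes of one phase the same forecast, which lists that phase's examples in their positions. Pad each path to depth $T$, keeping its last forecast and using the labels of a surviving hypothesis. Every path is $k$-admissible and has $bs$ forks, so $\mathrm F_k(T)\ge bs$.

If $b>\ell$, then (4) gives $\mathrm F_k(T)\ge\ell$. Otherwise (4) gives $\mathrm F_k(T)\ge b$. With $\sigma=\sqrt{\ell/(7b)}\wedge\log(T/b)$, we obtain

$$\mathrm F_k(T)\ge b\max\{1,\lfloor\sigma\rfloor\}\ge\frac{b(\sigma+1)}3\ge\frac13\Big(\sqrt{b\ell/7}\wedge b\log\frac{2T}b\Big).$$

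**Step 4: matching classes.** Any class of Littlestone dimension $\ell$ attains the first term. Thresholds attain the third, by (3) and Halving. It remains to attain the second term when $b\le\ell$.

The main theorem of Chase et al. (2025) gives, for every $\lambda$, a binary class $\mathcal C$ of Littlestone dimension $\lambda$ and a deterministic offline learner for it with $O(\sqrt\lambda)$ mistakes at every horizon. Take $\lambda=\lceil\ell/b\rceil$.

Our examples are pairs $(w,x)$, where $w$ is a sequence of fewer than $b$ members of $\mathcal C$ and $x$ is in the domain of $\mathcal C$. For $c\in\mathcal C^b$, define

$$h_c(w,x)=\begin{cases}c_{|w|+1}(x)&\text{if $w$ is a prefix of $c$,}\\0&\text{otherwise.}\end{cases}$$

We can stack $b$ shattered trees of $\mathcal C$, extending $w$ at each leaf by a consistent member of $\mathcal C$. So this class has Littlestone dimension at least $b\lambda\ge\ell$.

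A learner for $k$-admissible plays keeps a known prefix $w$ of the target, initially empty. It treats an example $(w',x)$ as follows.

- If $w'$ is a proper prefix of $w$, the label is known.
- If $w'=w$, it uses the offline learner for $\mathcal C$. That learner is initialized with the remaining forecast entries whose first component is $w$, and is restarted whenever $w$ or the forecast changes.
- Otherwise it predicts $0$. A mistake shows that $w'$ is a longer prefix of the target, and the learner sets $w\leftarrow w'$.

There are fewer than $b$ mistakes of the last kind, and fewer than $2b$ runs of the offline learner. By Lemma 1(c), $\mathrm F_k(T)=O(b\sqrt\lambda)=O(\sqrt{b\ell})$. ∎

## E Optimal Rates in the Agnostic Setting

**Theorem 9 (Agnostic bounds).** *There is a universal constant $C$ with the following property. For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $T$, some learner has, on every stream and every sequence of forecasts, expected regret at most*

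$$C\sqrt{\mathrm LT}\ \wedge\ \min_{0\le r\le k}\Big(C\sqrt{T\big(\mathrm D_r+r\log(ek/r)\big)}+m_r\Big).$$

*Conversely, for every $k<T$ and every learner, some stream and some lazy Predictor with at most $k$ errors force expected regret at least $\frac14\sqrt{T(\mathrm D_k\wedge T)}$.*

Taking $r=k$ and using (2), the minimax regret for lazy Predictors with at most $k$ errors is $\Theta(\sqrt{T(\mathrm D_k\wedge T)})$. For binary classes, Raman and Tewari (2024) obtain $O\big(\sqrt{(k+1)\mathrm D_0T\log(T/(k+1))}+\sqrt{T\log T}\big)$. At $k=0$, Theorem 9 also removes the logarithmic factor from the multiclass transductive bound of Hanneke et al. (2024).

For now, fix $Q$ as in Section 3.1, with $q=|Q|$ and schedule $J$, and write $z^t=z^{J,t}$. Let $h^\star$ be a best hypothesis, and put

$$G=\{t:\ z^t_t=x_t\text{ and }h^\star(x_t)=y_t\}.$$

Then $T-|G|$ is at most the loss of $h^\star$ plus $m(J)$. With $W=10\,\mathrm D_q$, we construct a learner whose expected number of mistakes is at most

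$$T-|G|+O(\sqrt{WT}). \tag{6}$$

This is trivial if $T<4W$. Otherwise let $N=\lfloor\log_4(T/W)\rfloor\ge1$.

### E.1 Experts at each scale

**Lemma 10.** *For each $j\in[N]$, the learner can sample in advance a finite set of experts $\mathcal E_j$, with a prior $\pi_j$, such that the following holds. There is a choice of $f_j\in\mathcal E_j$ whose number $\alpha_j$ of mistakes in $G$ satisfies*

$$\mathbb E[\alpha_j]\le6jT4^{-j},\qquad\text{and for which}\qquad\mathbb E\ln\frac1{\pi_j(f_j)}\le11j^2W.$$

*Proof.* Put $p=4^jW/T\le1$ and $z^0=z^1$. Let $u_t$ be $q$ minus the number of changes among $z^0,\dots,z^t$.

For $V\subseteq\mathcal H$, let $\mathcal S_t(V)$ be the family of sets $A\subseteq\{t+1,\dots,T\}$ that index, in increasing order, the levels of a Littlestone tree with these properties:

- The tree is shattered by $V$.
- Each node on level $i\in A$ carries a forecast in $\mathcal X^T$ whose $i$-th entry is the node's example.
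- Along each path, starting from $z^t$, the forecast changes at most $u_t$ times.

The empty set belongs to $\mathcal S_t(V)$ exactly when $V\ne\emptyset$. Define $\Phi_t(V)=\sum_{A\in\mathcal S_t(V)}p^{|A|}$.

Suppose such a set $A$ has size $n>\mathrm D_q$. Then $q<n$ by (2). Restricting the forecasts to $A$ and applying (4) gives $n\le\mathrm F_q(n)\le2\mathrm D_q\log(en/\mathrm D_q)$, which forces $n\le W$. Consequently

$$\Phi_0(\mathcal H)\le\sum_{i\le W}\binom Ti p^i\le(epT/W)^W,\qquad\text{so}\qquad\ln\Phi_0(\mathcal H)\le3jW.$$

On round $t$, write $V^y=\{h\in V:h(z^t_t)=y\}$. We have $\mathcal S_t(V^y)\subseteq\mathcal S_t(V)\subseteq\mathcal S_{t-1}(V)$. If $y\ne y'$ and $A\in\mathcal S_t(V^y)\cap\mathcal S_t(V^{y'})$, then joining the two trees under a root with forecast $z^t$ shows that $A\cup\{t\}\in\mathcal S_{t-1}(V)$. Inclusion–exclusion now gives

$$\Phi_{t-1}(V)\ge(1-p)\Phi_t(V)+p\,\Phi_t(V^y)+p\,\Phi_t(V^{y'}). \tag{7}$$

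For $I\subseteq[T]$, the expert $f_I$ starts with $V=\mathcal H$ and predicts a label maximizing $\Phi_t(V^y)$. The maximum exists because $\Phi_t$ takes finitely many values. The expert replaces $V$ by $V^{y_t}$ exactly when $t\in I$.

Sample $S\subseteq[T]$ by including each round independently with probability $p$. Let $\mathcal E_j=(f_I)_{I\subseteq S}$, and let $\pi_j$ include each element of $S$ in $I$ independently with probability $4^{-j}$.

For the analysis, build $I$ in time order: put $t\in I$ if $t\in S\cap G$ and the expert errs on round $t$. Let $f_j=f_I$. Then $h^\star$ always remains in $V$, so the potential is at least $1$. The potential also never increases.

Condition on $S\cap[t-1]$, and suppose the expert errs on a round $t\in G$. Write $\Phi=\Phi_{t-1}(V)$ and $a=\Phi_t(V^{y_t})$. The new potential has expectation $(1-p)\Phi_t(V)+pa$, which is at most $(1-p)\Phi+pa$. By (7) and the prediction rule, it is also at most $\Phi-pa$. Averaging these two bounds gives $(1-p/2)\Phi$.

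By Jensen's inequality, the logarithm of the potential thus drops by at least $p/2$ in expectation on such a round. Therefore

$$\mathbb E[\alpha_j]\le6jW/p=6jT4^{-j},\qquad\mathbb E|I|=p\,\mathbb E[\alpha_j]\le6jW.$$

Finally, $\ln(1/\pi_j(f_I))\le|I|\,j\ln4+2\cdot4^{-j}|S|$, which has expectation at most $11j^2W$. ∎

### E.2 Combining the scales

Let $f_0$ be a constant expert, and put $\mathcal E_0=\{f_0\}$. Let $\ell_t(f)\in\{0,1\}$ be the loss of an expert $f$ on round $t$. Write $\ell(f)=\sum_t\ell_t(f)$ and $\Delta(f,g)=\sum_t|\ell_t(f)-\ell_t(g)|$. For $j\in[N]$, set $\eta_j=2^j\sqrt{W/T}/24\le1/24$.

**Lemma 11.** *Given the sets $\mathcal E_j$ and priors $\pi_j$, there is a learner whose expected loss, for all $n\in[N]$ and all $f_j\in\mathcal E_j$, is at most*

$$\ell(f_n)+\sum_{j=1}^n\Big(\frac{\ln(4/\pi_j(f_j))}{\eta_j}+8\eta_j\Delta(f_{j-1},f_j)\Big).$$

*Proof.* Consider exponential weights with rate $\eta$, prior $\nu$, distributions $w_t$, and costs $|c_t|\le1/\eta$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives, for every option $o$, the standard bound

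$$\sum_t\langle w_t,\,c_t-\eta c_t^2\rangle\le\sum_tc_t(o)+\frac{\ln(1/\nu(o))}\eta. \tag{8}$$

Put $\mu_0=0$ and $\mu_j=\mu_{j-1}+4\eta_j\le8\eta_j$. We define learners $\mathcal A_j(f)$ for $f\in\mathcal E_j$ by downward induction, starting with $\mathcal A_N(f)=f$.

The learner $\mathcal A_{j-1}(f)$ runs exponential weights with rate $\eta_j$. Its options are $f$, with prior $1/2$, and each $\mathcal A_j(g)$, with prior $\pi_j(g)/2$. An option whose random prediction has loss $X$ is charged

$$c=\mathbb E\big[X-\ell_t(f)+\mu_j|X-\ell_t(f)|\big].$$

Note that $|c|\le2$ and $c^2\le4\,\mathbb E|X-\ell_t(f)|$.

Let $U_j(g)=\sum_t\mathbb E\big[X_t+\mu_j|X_t-\ell_t(g)|\big]$, where $X_t$ is the loss of $\mathcal A_j(g)$. Since $\mu_j-4\eta_j=\mu_{j-1}$, the left side of (8) is at least $U_{j-1}(f)-\ell(f)$. Applying (8) to each kind of option, and using the triangle inequality, gives

$$U_{j-1}(f)\le U_j(g)+\mu_j\Delta(f,g)+\frac{\ln(2/\pi_j(g))}{\eta_j},\qquad U_{j-1}(f)\le\ell(f)+\frac{\ln2}{\eta_j}.$$

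The expected loss of $\mathcal A_0(f_0)$ is $U_0(f_0)$. Apply the first inequality along $f_0,\dots,f_n$. Then apply the second if $n<N$, or use $U_N(f_N)=\ell(f_N)$ if $n=N$. ∎

### E.3 Proof of Theorem 9

*Upper bound.* Take the experts $f_j$ of Lemma 10, and let $\beta_j$ count the rounds outside $G$ on which $f_j$ is correct. Define $\alpha_0$ and $\beta_0$ in the same way for $f_0$, so that $\alpha_0+\beta_0\le T$. Then

$$\ell(f_j)=T-|G|+\alpha_j-\beta_j,\qquad\Delta(f_{j-1},f_j)\le\alpha_{j-1}+\beta_{j-1}+\alpha_j+\beta_j.$$

Let $n$ be the first $j\ge1$ with $\beta_j\ge2\alpha_j$, or $N$ if there is none. For $1\le j<n$ we have $\alpha_j+\beta_j\le3\alpha_j$. At the last scale,

$$\alpha_n-\beta_n+8\eta_n(\alpha_n+\beta_n)\le\tfrac23(2\alpha_n-\beta_n)\le\tfrac43\alpha_N.$$

By Lemma 11, the learner's expected loss, given the samples, exceeds $T-|G|$ by at most

$$\tfrac43\alpha_N+8\eta_1T+\sum_{j=1}^N\Big(72\eta_j\alpha_j+\frac{\ln(4/\pi_j(f_j))}{\eta_j}\Big).$$

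Lemma 10 gives $\mathbb E[\alpha_N]\le24NW\le24\sqrt{WT}$, and shows that the $j$-th summand has expectation $O(j^22^{-j}\sqrt{WT})$. This proves (6).

To adapt to $Q$, we use two known results.

- For finitely many experts with losses in $[0,1]$ and any prior $\nu$, one algorithm has regret $O\big(\sqrt{T(1+\ln(1/\nu(i)))}\big)$ against every expert $i$ (Orabona and Pál, 2016).
- For every class, some learner has regret $O(\sqrt{\mathrm LT})$ without predictions (Ashkezari and Ben-David, 2026, Theorem 2.2).

Run the first algorithm with prior weight at least $1/2$ on the second learner, and weight $\pi(Q)/2$ on the learner built for each $Q$. For each $r\le k$, choose $Q\subseteq[k]$ with $|Q|\le r$ that attains $m_r$. The upper bound follows from (5) and (6).

*Lower bound.* We adapt the argument of Ben-David et al. (2009). Let $d=\mathrm D_k\wedge T$ and $n=\lfloor T/d\rfloor$, and take a shattered $(k+1)$-batched tree of depth $d$. At each node, show its example $n$ times, with labels drawn independently and uniformly from its two edge labels. Then follow a majority edge. In any remaining rounds, show a fixed point $x_\circ$, labeled by a hypothesis consistent with the path.

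Use forecasts that list the current batch with its repetitions, and $x_\circ$ elsewhere. They change at most $k$ times, so the conversion in Step 1 of Appendix C yields a lazy Predictor with at most $k$ errors.

At each node the learner makes at least $n/2$ expected mistakes. By Khintchine's inequality, the majority label makes at most $n/2-\sqrt{n/8}$ in expectation. The expected regret is therefore at least $d\sqrt{n/8}\ge\frac14\sqrt{dT}$, and some fixed outcome attains this value. ∎
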